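# Transformers on Markov Data: One Normalization Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional $k$-gram model predicts the next symbol of a sequence from the earlier occurrences of its last $k$ symbols. Rajaraman et al. (2024) proved that a transformer with three layers, one head per layer and embedding dimension $O(S)$ represents this model for every $k$, where $S$ is the alphabet size. In this paper, we give a simpler proof. Earlier constructions encode a context by placing positions in the attention weights and symbols in the values. We exchange these roles. A single head then computes both of the codes that must be compared, and the start of the sequence needs no special treatment. One layer normalization and the Cauchy–Schwarz inequality finish the argument. The construction uses two layers and embedding dimension $2S+7$. We also bound the precision of the parameters and extend the result to the pre-normalization architecture.

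## 1 Introduction

Markov processes are a convenient setting in which to study how transformers (Vaswani et al., 2017) learn in-context. Given a sample from an unknown $k^{\text{th}}$-order process, a natural predictor finds the earlier occurrences of the last $k$ symbols and reports the empirical distribution of what followed them. This is the *conditional $k$-gram model*.

The main theorem of Rajaraman et al. (2024) states that three single-head layers, with relative position encodings and layer normalization, represent this predictor in dimension $O(S)$. The difficulty is that each position $n$ needs two codes. Its query must describe the $k$ symbols ending at $n$, and its key must describe the $k$ symbols ending at $n-1$.

Their proof spends one attention layer and one normalization on each code. It also needs a lemma separating the normalized codes, and an auxiliary statistic that excludes the first $k$ positions, whose contexts are incomplete. Ekbote et al. (2025) reduce the depth to two by reconstructing one code from the other in a multi-stage feedforward network.

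In both proofs, a code is an average of one-hot vectors under geometric attention weights. A head has only one set of weights, so it produces only one code. This suggests a question:

> *Can a single attention head produce both codes directly?*

It can, if the attention weights carry the symbols and the position encodings carry the geometric coefficients. Our contributions are the following.

1. We give a short, self-contained proof of the constant-depth theorem, using two layers and dimension $2S+7$ (Theorem 4.1). The whole proof consists of Lemma 3.1 and Appendix A. It needs no attention window, separation estimate or boundary statistic.
2. We use the same construction to treat two points that Rajaraman et al. state without a full proof: bit precision (Proposition 4.3) and the pre-normalization architecture (Proposition 4.4). Theorem 4.1 depends on neither.

| | Rajaraman et al. | Ekbote et al. | This paper |
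|---|---|---|---|
| Single-head layers | 3 | 2 | 2 |
| The second code comes from | another attention layer | a multi-stage MLP | the same head |
| First head confined to a window | yes | yes | no |

*Table 1. Three constructions of the conditional $k$-gram model in dimension $O(S)$.*

**Notation.** We write $[S]=\{1,\dots,S\}$ and treat symbols as positive integers. The one-hot vector of $x\in[S]$ is $e_x\in\mathbb R^S$. Indicators are written $\mathbb I(\cdot)$, and $\|\cdot\|$ is the Euclidean norm.

### 1.1 Related work

Induction heads (Olsson et al., 2022) have been analyzed on Markov data by Edelman et al. (2024), Nichani et al. (2024) and, more recently, D'Angelo et al. (2026). For order $k$, these works use $k$ heads in the first layer. The closest works to ours are Rajaraman et al. (2024) and Ekbote et al. (2025). The theorem, and the plan of matching contexts through a place-value code, come from the former. That two layers suffice is due to the latter.

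Our matching step is also known. Testing equality of numbers by normalizing $(c,1,-c,-1)$ is the *layer-norm hash* of Merrill and Sabharwal (2024). Appending negated coordinates to cancel the mean appears in Chiang and Cholak (2022). Li et al. (2024) solve $N$-gram recall by comparing a normalized convolution with its delayed copy, in an architecture that has convolutions built in. Our first layer obtains such a pair of convolutions from one ordinary head, with the current position acting much like an attention sink (Xiao et al., 2024). To our knowledge, this step is new.

## 2 Preliminaries

### 2.1 Markov processes

In a $k^{\text{th}}$-order Markov process on $[S]$, the law of the next symbol depends on the past only through the last $k$ symbols. The following estimate of that law makes sense for any sequence.

**Definition 2.1** (Conditional $k$-gram model). For $x_1,\dots,x_T\in[S]$, let
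$$\mathcal I=\{\,k+1\le i\le T:\ x_{i-j}=x_{T-j+1}\text{ for all }j\in[k]\,\}.$$
When $\mathcal I\neq\emptyset$, the conditional $k$-gram model is the probability vector
$$\widehat{\Pr}_k(\cdot\mid x_1,\dots,x_T)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_{x_i}.$$

### 2.2 Transformer architecture

We use the architecture in which Rajaraman et al. prove their theorem (their Architecture 2). Starting from $\mathbf x^{(1)}_n=\mathrm{Emb}(x_n)\in\mathbb R^d$, layer $\ell$ computes
$$
\begin{aligned}
\operatorname{att}_{n,i}&=\operatorname{Softmax}_{i\le n}\big\langle \mathbf W_K(\mathbf x^{(\ell)}_i+\mathbf p^K_{n-i}),\ \mathbf W_Q\mathbf x^{(\ell)}_n\big\rangle,\\
\widetilde{\mathbf x}_n&=\mathbf x^{(\ell)}_n+\sum_{i\le n}\operatorname{att}_{n,i}\,\mathbf W_V(\mathbf x^{(\ell)}_i+\mathbf p^V_{n-i}),\\
\mathbf x^{(\ell+1)}_n&=\widetilde{\mathbf x}_n+\mathrm{LN}\big(\mathbf W_2\operatorname{ReLU}(\mathbf W_1\widetilde{\mathbf x}_n)\big).
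\end{aligned}
$$
Each layer has its own $d\times d$ matrices and relative position encodings $\mathbf p^K_j,\mathbf p^V_j$. The map $\mathrm{LN}$ subtracts the mean of the $d$ coordinates and divides by their standard deviation. After $L$ layers, the output is $\operatorname{ReLU}(\mathbf A\mathbf x_T^{(L+1)}+\mathbf b)\in\mathbb R^S$.

As in their proof, representation is meant in the limit of a scale parameter $\kappa$. A family of transformers of fixed size, with parameters depending only on $k$, $S$ and $\kappa$, *represents* the conditional $k$-gram model if its output tends to $\widehat{\Pr}_k$ as $\kappa\to\infty$ on every sequence with $\mathcal I\ne\emptyset$. There are finitely many sequences of length at most $T$, so the convergence is uniform over them.

## 3 Warming up: Contexts as integers

Read the $k$ symbols ending at position $n$ as a numeral in base $S+1$. That is, put $x_m=0$ for $m\le0$ and define
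$$
c_n=\sum_{j\ge0}w_j\,x_{n-j},\qquad w_j=(S+1)^j\,\mathbb I(j<k).
$$
Let $\phi(c)=(c,1)/\|(c,1)\|$.

**Lemma 3.1.** *Suppose $\mathcal I\neq\emptyset$. For $i\in[T]$, the following are equivalent:*

(a) $i\in\mathcal I$;

(b) $c_{i-1}=c_T$;

(c) *$i$ maximizes $\langle\phi(c_{i-1}),(c_T,1)\rangle$ over $[T]$.*

*Proof.* Two numerals are equal exactly when their digits agree. All $k$ digits of $c_T$ are nonzero, so agreement also forces $i\ge k+1$. Hence (a) and (b) are equivalent. By Cauchy–Schwarz, the inner product in (c) is at most $\|(c_T,1)\|$, with equality exactly when $(c_{i-1},1)$ and $(c_T,1)$ are parallel, which is (b). Equality is attained because $\mathcal I\neq\emptyset$. ∎

It therefore suffices to give each position $n$ the key $\phi(c_{n-1})$ and a query close to a large multiple of $(c_n,1)$.

## 4 Understanding the role of attention weights: A two-layer construction

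**Theorem 4.1.** *For every $k\ge1$ and $S\ge2$, the conditional $k$-gram model is represented by a transformer with one head per layer, relative position encodings, layer normalization and embedding dimension $2S+7$. The depth can be any $L\ge2$.*

**Remark 4.2.** The case $L=3$ is the main theorem of Rajaraman et al. (2024). Only the normalization in the first layer affects the output.

### 4.1 Proof sketch

Let position $n$ give unnormalized attention weight $1$ to itself and $x_i/\kappa$ to each earlier position $i$. Let the value at lag $j\ge1$ be $\kappa(w_j,w_{j-1},0)$, and the value at lag $0$ be $(0,0,1)$. The head then returns
$$\rho_n\,(c_n-x_n,\ c_{n-1},\ 1),$$
where $\rho_n$ is the reciprocal of the softmax denominator.

Normalizing the last two coordinates cancels $\rho_n$ and gives the key $\phi(c_{n-1})$ exactly. Since $\rho_n\to1$, adding $x_n$ to the first coordinate gives $c_n$ in the limit. By Lemma 3.1, a second head can now attend uniformly to $\mathcal I$ and average the symbols found there. Appendix A gives the full proof.

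### 4.2 Precision and the placement of normalization

Rajaraman et al. remark that on the order of $k+\log T$ bits per parameter should give error $O(1/T)$. Spreading our numeral over $S$ coordinates proves this for every fixed alphabet, and more generally whenever $\log S=O(k+\log T)$. The proof is in Appendix B.

**Proposition 4.3.** *For each $T$, there is a two-layer, one-head transformer of dimension $6S+3$, with $O(k+\log T+\log S)$ bits per parameter, whose output is within $O(1/T)$ of $\widehat{\Pr}_k$ in every coordinate, on every length-$T$ sequence with $\mathcal I\neq\emptyset$. Here the forward pass is evaluated exactly.*

They also state that their theorem holds in the *pre-normalization* architecture. There, the attention and feedforward sublayers each receive $\mathrm{LN}$ of the current embedding, and their outputs are added to the embedding without normalization. Appendix C covers this case.

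**Proposition 4.4.** *Theorem 4.1 holds in the pre-normalization architecture, with dimension $4S+6$ and all feedforward weights equal to zero.*

## 5 Conclusion

When the symbols sit in the attention weights, one head computes the codes of two consecutive contexts. The constant-depth theorem then reduces to the uniqueness of base-$(S+1)$ expansions and the equality case of Cauchy–Schwarz. The result concerns representation only. Our first attention pattern depends on the input, and we do not claim that training finds it.

# Appendix

## A Proof of Theorem 4.1

Divide the $d=2S+7$ coordinates into blocks
$$[\ \mathbf s\mid u,v,r\mid\mathbf h\mid\mathbf h'\mid\mathbf o\ ]$$
of sizes $S,3,2,2,S$. The embedding $\mathrm{Emb}(x)$ has $\mathbf s=e_x$ and zeros elsewhere. No layer will change $\mathbf s$, so any function of $x_n$, including a constant, can be read linearly from the embedding at position $n$. Keys and queries are written as vectors in $\mathbb R^2$ and padded with zeros.

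**Layer 1.** Put $g(x)=\log(x/\kappa)$. Let $\mathbf p^K_j$ have $r=\mathbb I(j=0)$ and zeros elsewhere. Choose the key and query matrices so that
$$
\mathbf W_K\big(\mathrm{Emb}(x_i)+\mathbf p^K_{n-i}\big)=\big(g(x_i),\ \mathbb I(i=n)\big),\qquad
\mathbf W_Q\,\mathrm{Emb}(x_n)=\big(1,\ -g(x_n)\big).
$$
The score is $0$ for $i=n$ and $g(x_i)$ for $i<n$. Therefore
$$
\operatorname{att}_{n,n}=\rho_n,\qquad
\operatorname{att}_{n,i}=\frac{\rho_nx_i}{\kappa}\quad(i<n),\qquad
\rho_n=\Big(1+\frac1\kappa\sum_{i<n}x_i\Big)^{-1}.
$$

Let $\mathbf W_V$ be the projection onto the block $(u,v,r)$. On that block, set $\mathbf p^V_0=(0,0,1)$ and $\mathbf p^V_j=\kappa(w_j,w_{j-1},0)$ for $j\ge1$, with zeros elsewhere. After attention, every position $n\ge1$ holds
$$
(u,v,r)=\rho_n(0,0,1)+\rho_n\sum_{j=1}^{n-1}x_{n-j}\,(w_j,w_{j-1},0)=\rho_n\,(c_n-x_n,\ c_{n-1},\ 1).\tag{1}
$$

Take $\mathbf W_1=I$. All coordinates are nonnegative, so the ReLU has no effect. Let $\mathbf W_2$ write $(v,r)$ to $\mathbf h$, $-(v,r)$ to $\mathbf h'$, and zero elsewhere. Its output has mean $0$ and variance $2(v^2+r^2)/d>0$. After normalization and the residual connection, position $n$ thus holds (1) together with
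$$
\mathbf h=\gamma\,\phi(c_{n-1}),\qquad\gamma=\sqrt{d/2}.
$$

**Layer 2.** Set the position encodings to zero. Take $\mathbf h$ as the key and $\kappa(x_n+u,\,1)$ as the query, and let $\mathbf W_V$ copy $\mathbf s$ to $\mathbf o$. The score that position $T$ gives to position $i$ is
$$
\kappa\gamma\,\big\langle\phi(c_{i-1}),\,(q,1)\big\rangle,\qquad q=x_T+\rho_T(c_T-x_T).\tag{2}
$$

Fix an input with $\mathcal I\ne\emptyset$. By Lemma 3.1(b), all positions in $\mathcal I$ have the same score, for every $\kappa$. As $\kappa\to\infty$, we have $\rho_T\to1$ and hence $q\to c_T$. By Lemma 3.1(c), the limit of the inner product in (2) is strictly larger on $\mathcal I$ than at any other position. Because of the factor $\kappa$, the corresponding score differences tend to infinity. The attention therefore tends to the uniform distribution on $\mathcal I$, and at position $T$,
$$
\mathbf o\ \longrightarrow\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_{x_i}.
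$$

**Output.** In layer 2 and any later layers, reuse the feedforward matrices of layer 1. They alter only $\mathbf h$ and $\mathbf h'$, and the normalization is defined because $r>0$. In all layers after the second, take $\mathbf W_V=0$. Finally, let $\mathbf A$ extract $\mathbf o$ and let $\mathbf b=0$. Since $\mathbf o\ge0$, the last ReLU leaves it unchanged, and the output tends to $\widehat{\Pr}_k$. ∎

## B Proof of Proposition 4.3

In Section 3 and Appendix A, replace the place values by the vectors
$$w_j=(S+1)^{\lfloor j/S\rfloor}\,\mathbb I(j<k)\;e_{1+(j\bmod S)}.$$
Replace $x_n$ by $x_nw_0$ in the expressions $c_n-x_n$ and $x_n+u$, so that $q=x_Tw_0+\rho_T(c_T-x_Tw_0)$. The blocks $u,v$ now have size $S$ and the blocks $\mathbf h,\mathbf h'$ have size $S+1$, which gives $d=6S+3$.

Each of the $k$ symbols still occupies its own digit in some coordinate of $c_n$. Hence Lemma 3.1, (1) and (2) hold with the same proofs. Each coordinate has at most $\lceil k/S\rceil$ digits, and $S+1\le2^S$, so it is at most $(S+1)2^k$. It follows that
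$$\|(c_n,1)\|\le N:=(S+1)^2\,2^k.$$

**Choosing $\kappa$.** For $i\notin\mathcal I$, the integer vectors $\mathbf a=(c_{i-1},1)$ and $\mathbf y=(c_T,1)$ are not parallel. Thus $\|\mathbf a\|^2\|\mathbf y\|^2-\langle\mathbf a,\mathbf y\rangle^2\ge1$. Writing $t=\langle\phi(c_{i-1}),\mathbf y\rangle$, we get
$$\|\mathbf y\|-t=\frac{\|\mathbf y\|^2-t^2}{\|\mathbf y\|+t}\ge\frac1{2N^3}.$$
Also, $\|q-c_T\|\le(1-\rho_T)N\le STN/\kappa$. Take $\kappa=6STN^4$. The common score (2) on $\mathcal I$ then exceeds every other score by at least
$$\gamma\Big(\frac{\kappa}{2N^3}-2STN\Big)=\gamma STN\ge2T.$$
The attention outside $\mathcal I$ has total mass at most $Te^{-2T}\le1/T$. This bounds the error in each output coordinate.

**Rounding.** Apart from the numbers $\pm g(x)$, all parameters are integers of magnitude at most $\kappa N$. Round each $g(x)$ to a binary fraction within $\eta=1/(d\kappa NT)$. Every parameter then takes $O(k+\log T+\log S)$ bits.

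Rounding moves each first-layer score by at most $\eta$. Each first-layer attention weight is therefore multiplied by a factor in $[e^{-2\eta},e^{2\eta}]$. The values are nonnegative, so the same holds for every coordinate of $(u,v,r)$ and of the second-layer query. Each coordinate of a normalized key is multiplied by a factor in $[e^{-4\eta},e^{4\eta}]$.

The scores (2) are sums of nonnegative terms and are at most $\gamma\kappa N$. They consequently move by at most $\gamma\kappa N(e^{6\eta}-1)=O(1/T)$. Each second-layer attention weight changes by a factor $1+O(1/T)$, so each output coordinate changes by $O(1/T)$. ∎

## C Proof of Proposition 4.4

Set the feedforward weights to zero. Store each embedding as $(\mathbf z,-\mathbf z)$, where $\mathbf z=[\,\mathbf s\mid u,v,r\mid\mathbf o\,]\in\mathbb R^{2S+3}$, by having $\mathrm{Emb}$ and each $\mathbf W_V$ write both copies. Then $\mathrm{LN}$ returns $\sqrt{d/2}\,(\mathbf z,-\mathbf z)/\|\mathbf z\|$. After absorbing the constant into the matrices and position encodings, we may assume that each head reads $\mathbf z/\|\mathbf z\|$.

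Fix an input with $\mathcal I\ne\emptyset$. All asymptotics below are as $\kappa\to\infty$.

**Layer 1.** The input embeddings have $\|\mathbf z\|=1$, so the first head of Appendix A works unchanged. Multiply the $v$ and $r$ coordinates of its value encodings by $\kappa$ and $\kappa^2$, respectively. By (1), the layer outputs
$$\mathbf z_n=\big[\ e_{x_n}\mid\rho_n(c_n-x_n),\ \kappa\rho_nc_{n-1},\ \kappa^2\rho_n\mid\mathbf 0\ \big].$$
Since $\rho_n\to1$,
$$\frac{\kappa^2\rho_n}{\|\mathbf z_n\|}=\Big(1+\frac{c_{n-1}^2}{\kappa^2}+O(\kappa^{-4})\Big)^{-1/2}=1-\frac{c_{n-1}^2}{2\kappa^2}+O(\kappa^{-4}).$$
Marking the coordinates of $\mathbf z_n/\|\mathbf z_n\|$ with bars, we obtain
$$
\kappa^2\bar{\mathbf s}\to e_{x_n},\qquad
\kappa^2\bar u\to c_n-x_n,\qquad
\kappa\bar v=c_{n-1}+O(\kappa^{-2}),\qquad
2\kappa^2\bar r=2\kappa^2-c_{n-1}^2+O(\kappa^{-2}).
$$

**Layer 2.** Set the position encodings to zero. Use the key $(2\kappa\bar v,\ 2\kappa^2\bar r)$ and the query $\kappa^3\big(\bar u+\sum_xx\,\bar s_x,\ \sum_x\bar s_x\big)$. Write the value $\kappa^2\bar{\mathbf s}$ to $\mathbf o$.

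At position $T$, the query is $\kappa(\alpha,\beta)$ with $(\alpha,\beta)\to(c_T,1)$. The score of position $i$ is therefore
$$2\kappa^3\beta+\kappa\big[\,2\alpha c_{i-1}-\beta c_{i-1}^2\,\big]+O(1/\kappa).$$
The first term does not depend on $i$. The bracket takes a single value on $\mathcal I$, and it tends to $c_T^2-(c_{i-1}-c_T)^2$. By Lemma 3.1(b), this limit is maximized exactly on $\mathcal I$.

Scores within $\mathcal I$ thus differ by $o(1)$, and their lead over every other score tends to infinity. The attention tends to the uniform distribution on $\mathcal I$ and the values tend to $e_{x_i}$, so $\mathbf o\to\widehat{\Pr}_k$. Take $\mathbf W_V=0$ in any later layers, and read out $\mathbf o$ as in Appendix A. ∎
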